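# The Dual Approach to Risk Sharing with Many Agents: Convergence and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recursive dual of Pavoni, Sleet and Messner carries one costate per agent, so computing its value function becomes impractical as agents are added. This paper shows how to avoid that curse of dimensionality in the classical model of risk sharing under limited commitment. The economy has one good and expected utility. Incomes, initial Pareto weights and relative risk aversion lie in a fixed positive interval, and some feasible plan satisfies all no default constraints with a fixed margin. Under these assumptions, a simple iteration on multipliers converges geometrically at a rate independent of the number of agents, the shock process and the discount factor $\delta$. Given a simulator for the shocks, randomized algorithms compute the optimal value, and any agent's current consumption and costate, to accuracy $\varepsilon$. Their number of operations and simulator calls does not depend on the number of agents or shocks. For fixed $\delta$ it is polynomial in $1/\varepsilon$. Uniformly in $\delta$ it is quasi-polynomial in $1/\varepsilon$ and $1/(1-\delta)$.

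*JEL codes:* C61, C63, D52, D86.

*Keywords:* Limited Commitment, Duality, Curse of Dimensionality, Monte Carlo.

## 1 Introduction

Efficient risk sharing among agents who can walk away depends on history. Pavoni, Sleet and Messner (2018), henceforth PSM, record that history in a vector of costates, or Pareto weights. Given suitable bounding functions, they prove that the resulting dual Bellman operator is a contraction. Their state space is known in advance, but it has a coordinate for each agent. With $N$ agents, the size of a grid on it is exponential in $N$. With idiosyncratic risk, so is the number of shocks. PSM solve economies with two and three agents. Ligon et al. (2002) approximate a village by a game between one household and all the others. This raises the question of whether the problem with many agents is intractable, or only its Bellman equation.

This paper answers the question for the expected utility version of PSM's leading example. Agents may differ in their preferences and incomes, and shocks may be arbitrarily persistent and correlated. Two constants describe the class of economies. The first, $K$, bounds incomes, initial Pareto weights and relative risk aversion above and away from zero. The second, $\xi$, is the margin in a Slater condition.

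The method keeps the dual problem but never forms its value function. It alternates between the multipliers on the resource constraints, which are prices, and those on the no default constraints. There are three results.

1. The iteration converges geometrically, in discounted mean square, at a rate that depends only on $K$ and $\xi$ (Theorem 1). Unlike value iteration, it does not slow down as $\delta$ approaches one.
2. For fixed $K$, $\xi$ and $\delta$, simulation delivers the optimal value and any agent's current policy at a cost polynomial in $1/\varepsilon$ (Theorem 2).
3. For fixed $K$ and $\xi$, it delivers them at cost $\exp\big(O(\log^4\frac{1}{(1-\delta)\varepsilon})\big)$, uniformly in $\delta$ (Theorem 3).

Cost counts arithmetic operations, evaluations of primitives and draws of shocks. Neither bound involves the number of agents or shocks.

The obstacle to the first result is the homogeneity of the dual. Multiplying all current weights and the current price by a common factor leaves consumption unchanged. Concavity of utility therefore controls the dispersion across agents of errors in the log weights, but not their common level. The main new step, Proposition 2, shows that under the Slater condition dispersion controls level, with a constant free of $N$ and $\delta$.

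Section 2 describes the economy and Section 3 defines the iteration. Section 4 bounds its rate of convergence and Section 5 its cost. Section 6 lists what remains open. Proofs are in the appendices.

**Literature** The recursive multiplier method originates with Marcet and Marimon (2019). PSM, Bloise and Siconolfi (2022) and Shen et al. (2025) determine what its functional equations compute in increasingly general environments. The economy studied here is that of Kocherlakota (1996) and Ligon et al. (2002).

The iteration itself is not new. It is a planning version of the algorithm that Chien and Lustig (2010) and Chien et al. (2011) apply to a continuum of agents, with truncated aggregate histories. I know of no earlier bound on its rate of convergence. The cutoff rule for a single agent and its link to optimal stopping are also known; see Zhang (2013), Miao and Zhang (2015) and, in abstract form, Bank and El Karoui (2004).

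Rust (1997) uses randomization to break the curse of dimensionality for finite action sets and regular transition densities. Bray (2022) shows how restrictive the density condition is. Beck et al. (2023) obtain polynomial cost for finite action sets without it. Here the planner's action is continuous and $N$-dimensional. For such problems, the guarantees for sampled scenario trees grow exponentially with the horizon (Shapiro and Nemirovski, 2005), which here is of order $\log(1/\varepsilon)/(1-\delta)$. Şen et al. (2026) give a recent account of nested simulation in multistage problems. For a single stopping problem, Goldberg and Chen (2018) obtain cost polynomial in the horizon at fixed accuracy, with an exponent that grows with $1/\varepsilon$.

Three techniques are borrowed. The passage from sets to functions in Proposition 2 follows Cheeger (1970). The estimator behind Theorem 2 is the recursive multilevel scheme of Hutzenthaler et al. (2020) and Beck et al. (2023), which builds on Giles (2008). Theorem 3 uses simulated policy iteration for stopping problems (Kolodko and Schoenmakers, 2006), together with its local quadratic convergence under entropic smoothing (Puterman and Brumelle, 1979; Cen et al., 2022).

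## 2 A Limited Commitment Economy with Many Agents

**Shocks and Histories.** Shocks follow a Markov chain with transition $\pi$ on a finite set $\mathcal S$ of any size, starting from $s_0$. Write $n=s^t$ for a history of positive probability, $s_n$ for its last shock and $n^-$ for its predecessor. The initial history is $0$, and $0^-$ indexes initial conditions. The relation $j\succeq n$ means that $j$ equals or follows $n$. The expectation over immediate successors $n'$ of $n$ is $\mathbb E_n$. For $\delta\in(0,1)$, put
$$\nu_n=\delta^t\pi^t(s^t|s_0),\qquad \mu_n=(1-\delta)\nu_n .$$
Then $\sum_{j\succeq n}\mu_j=\nu_n$, and $\mu$ is a probability distribution on histories.

**Agents.** There are $N$ agents, and $\langle x\rangle=N^{-1}\sum_i x^i$ denotes an average across them. Agent $i$ has an increasing, twice continuously differentiable utility $u_i$ on $(0,\infty)$, normalized by $u_i(1)=0$ and $u_i'(1)=1$. A consumption plan $c$ gives her continuation utility
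$$v^i_n=\nu_n^{-1}\sum_{j\succeq n}\mu_j\,u_i(c^i_j).$$
After default she consumes an income $e^i(s)$ forever. Its flow utility is $d^i_n=u_i(e^i(s_n))$ and its continuation utility is $w^i(s_n)$. The endowment per capita is $\gamma(s)$.

**Problem Statement.** Given Pareto weights $\lambda^i$, the planner solves
$$P^*=\sup_c\ \langle\lambda v_0\rangle\quad\text{s.t.}\quad \langle c_n\rangle\le\gamma(s_n),\quad v^i_n\ge w^i(s_n)\quad\text{for all } i,n. \tag{P}$$
The constraints bound period utilities above and below, so these sums converge absolutely for feasible plans.

**Assumption 1** (Bounds). *For some $K\ge2$, all the numbers $\gamma(s)$, $e^i(s)$, $\lambda^i$ and $-cu_i''(c)/u_i'(c)$ lie in $[1/K,K]$.*

**Assumption 2** (Slater). *For some $\xi>0$, there is a feasible plan $\tilde c$ with $\tilde v^i_n\ge w^i(s_n)+\xi$ for all $i$ and $n$.*

*Remark* 1. Assumption 2 is the counterpart of PSM's Assumption 6. It allows pure autarky, $\langle e\rangle=\gamma$, when risk sharing yields uniform strict gains. If instead default destroys at least a fixed fraction of output, scaling up $e$ verifies it with one $\xi$ for all $N$, $\pi$ and $\delta$. The algorithms below do not need to know $\tilde c$.

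## 3 The Multiplier Iteration

### 3.1 The Dual Problem

Put multipliers $\mu_np_n$ on the resource constraints and $\nu_nm^i_n/N$ on the no default constraints. The costates obey $y^i_n=y^i_{n^-}+m^i_n$, with $y^i_{0^-}=\lambda^i$. Up to a constant, the dual objective is
$$\sum_n\mu_n\Big[\big\langle\max_{c}\{y_n(u(c)-d_n)-p_nc\}\big\rangle+p_n\gamma(s_n)\Big]. \tag{1}$$
Write $\ell=\log y$ and $q=\log p$. The inner maximum is attained at consumption $F_i(\ell^i_n-q_n)$ and utility $U_i(\ell^i_n-q_n)$, where
$$F_i(x)=(u_i')^{-1}(\exp(-x)),\qquad U_i=u_i\circ F_i .$$
The iteration minimizes (1) over prices and over costates in turn.

### 3.2 Two Operators

**Prices Given Costates.** Let $\mathscr Q(\ell)$ be the process $q$ that clears the market at each history:
$$\langle F(\ell_n-q_n)\rangle=\gamma(s_n). \tag{2}$$

**Costates Given Prices.** Fix a bounded $q$ and an agent, whose index is suppressed. For each number $l$, let $Z(l)$ be the unique bounded solution of
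$$Z_n(l)=(1-\delta)\big(U(l-q_n)-d_n\big)+\delta\,\mathbb E_n\big[Z_{n'}(l)^+\big]. \tag{3}$$
This is the agent's surplus if her log weight is frozen at $l$ and she may leave at any later date. Let the cutoff $L_n$ be the zero of $Z_n(\cdot)$. Define $\ell=\mathscr L(q)$ by
$$\ell_n=\max\{\ell_{n^-},L_n\},\qquad \ell_{0^-}=\log\lambda. \t{}\tag{4}$$

**Lemma 1.** *Under Assumption 1, $\mathscr L(q)$ is well defined and nondecreasing in $q$. It is the only bounded process that starts from $\log\lambda$, is nondecreasing along histories, and for which the surplus $z=v-w$ from consuming $F(\ell-q)$ satisfies*
$$z_n\ge0,\qquad z_n=0\ \text{ whenever }\ \ell_n>\ell_{n^-}. \tag{CS}$$

*Proof.* See Appendix A. □

**Definition 1.** *The multiplier iteration starts from $\ell^0\equiv\log\lambda$ and sets*
$$q^k=\mathscr Q(\ell^k),\qquad \ell^{k+1}=\mathscr L(q^k),\qquad c^k=F(\ell^{k+1}-q^k).$$

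Let $A=K\log K$.

**Proposition 1.** *Under Assumptions 1 and 2, the iterates are bounded processes that increase with $k$, and*
$$|q^0|\le2A,\qquad |\ell^{k+1}-q^k|\le3A,\qquad 0\le q^{k+1}-q^k\le4A. \tag{5}$$
*They converge pointwise to finite limits $\ell^*=\log y^*$ and $q^*=\log p^*$. The plan $c^*=F(\ell^*-q^*)$ is the unique solution of (P), and its surplus $z^*$ satisfies (CS). Moreover,*
$$\langle y^*_nz^*_n\rangle\ \ge\ \xi Y_n,\qquad\text{where }\ Y_n:=\nu_n^{-1}\sum_{j\succeq n}\mu_j\langle y_j^*\rangle\ \ge\ \langle y^*_n\rangle. \tag{6}$$

*Proof.* See Appendix A. □

## 4 Convergence

Inequality (6) implies that at every history a substantial fraction of agents is far from default. The costates of these agents do not move, and they link the scale of the multipliers across dates. The membership of the group may change quickly, however, and comparing adjacent periods would lose powers of $1-\delta$. The next result avoids that loss.

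**Proposition 2** (Dispersion controls level). *Let Assumptions 1 and 2 hold. Let $h^i\ge0$ be processes such that $h^i_{0^-}=0$, and $h^i_n\le h^i_{n^-}$ whenever $z^{*i}_n>0$. Then for every process $g$ common to all agents,*
$$\sum_n\mu_n\langle y^*_nh_n^2\rangle\ \le\ C\xi^{-4}\sum_n\mu_n\langle y_n^*(h_n-g_n)^2\rangle,$$
*where $C$ depends only on $K$.*

*Proof.* See Appendix B. □

The errors $h=\ell^*-\ell^{k+1}$ satisfy the hypothesis. Concavity of utility bounds their dispersion in terms of excess demand, and excess demand drives the next revision of prices. Together these facts give the first main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is a $C$ depending only on $K$ such that, for every $k\ge1$ and every agent $i$,*
$$\sum_n\mu_np_n^*\Big[(q^*_n-q^k_n)^2+(\ell^{*i}_n-\ell^{k+1,i}_n)^2+(c^{*i}_n-c^{k,i}_n)^2\Big]\ \le\ C\xi^{-5}\big(1+\xi^4/C\big)^{1-k}.$$

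*Proof.* See Appendix B. □

Since $p^*\ge\exp(-2A)$, the same bound holds without the weight $p^*$, after a change of $C$.

*Remark* 2. Dual value iteration cannot have such a rate. Add $a\sum_iy^i$, with $a>0$, to the true dual value function. Because costates never fall, $k$ applications of the dual Bellman operator leave an error of at least $\delta^ka\sum_iy^i$.

## 5 Computation

An iterate is a process on an infinite tree, but it can be evaluated on demand. A price depends on costates only through the average in (2), which is estimated by sampling agents. A costate depends on prices only through the stopping problems (3), which are estimated by sampling histories. Theorem 1 limits how deeply these calls must be nested.

**Operations.** Each of the following counts as one operation:

- an arithmetic operation, comparison, exponential or logarithm on real numbers;
- an evaluation of $u_i$, $F_i$, $e^i$, $\lambda^i$ or $\gamma$;
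- a draw of a uniform number, a uniform agent, or a shock from $\pi(\cdot|s)$.

The algorithm knows $K$, $\xi$ and $\delta$. If a shock is a vector of $N$ incomes that takes $O(N)$ time to draw, the bounds below are simply multiplied by $N$.

**Definition 2.** *An algorithm solves (P) to accuracy $\varepsilon\in(0,1/2)$ if, given any agent $i$, it returns with probability at least $0.9$ numbers within $\varepsilon$ of $P^*$, $v_0^{*i}$, $c_0^{*i}$ and $\log y_0^{*i}$.*

**Theorem 2** (Fixed discounting). *There is a randomized algorithm that solves every problem (P) satisfying Assumptions 1 and 2 to accuracy $\varepsilon$ in at most $\varepsilon^{-C}$ operations, where $C$ depends only on $K$, $\xi$ and $\delta$.*

**Theorem 3** (Arbitrary discounting). *There is a randomized algorithm that solves every problem (P) satisfying Assumptions 1 and 2 to accuracy $\varepsilon$ in at most*
$$\exp\Big(C\log^4\frac1{(1-\delta)\varepsilon}\Big)$$
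*operations, where $C$ depends only on $K$ and $\xi$.*

*Proofs.* See Appendix C. □

*Remark* 3. These theorems evaluate the recursive dual policy at a given state. The continuation of $c^*$ from $n$ solves (P) with initial shock $s_n$ and weights $y^*_{n^-}$. By (5), these weights can be rescaled to lie in $[K^{-3K},K^{3K}]$. The theorems therefore apply, with $K^{3K}$ in place of $K$, at every state that the optimal plan visits.

## 6 Conclusion

In the one-good, expected utility economy with bounded primitives and a Slater margin, the curse of dimensionality comes from computing the whole value function. The multipliers needed for a current decision can be estimated with a number of operations independent of the size of the economy.

Several limits should be kept in view. The constants in Theorems 2 and 3 are large, and I make no claim about practical running times. I have not obtained a bound polynomial in $1/\varepsilon$ and $1/(1-\delta)$ together, and all the bounds deteriorate as $\xi$ falls to zero. Finally, the proofs use the fact that costates never fall, so they do not cover PSM's Epstein–Zin preferences.

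# A Proofs for Section 3

The derivative of $\log F_i$ is the reciprocal of relative risk aversion, and $F_i(0)=1$. Hence
$$F_i(-A)\le1/K,\qquad F_i(A)\ge K,\qquad F_i(x+2A)\ge K^2F_i(x). \tag{7}$$
Fix $\Gamma\ge1$, depending only on $K$, with the following properties. On $[-7A,7A]$, the derivatives $F_i'$ and $U_i'$ lie in $[1/\Gamma,\Gamma]$, and $|U_i-d^i_n|\le\Gamma$. On $F_i([-7A,7A])$, we have $-u_i''\ge2/\Gamma$.

For a plan $c$, let $r=u(c)-d$ be the flow surplus, so that $\nu_nz_n=\sum_{j\succeq n}\mu_jr_j$. Suppose $r$ is bounded, and $y>0$ has increments $m\ge0$ and satisfies $\sum\mu y<\infty$. Changing the order of summation gives
$$\sum_{j\succeq n}\mu_jy_jr_j=\nu_ny_{n^-}z_n+\sum_{j\succeq n}\nu_jm_jz_j. \tag{8}$$
If two such pairs $(y,r)$ and $(y',r')$ satisfy (CS) and have the same initial weight, then (8) yields
$$\sum\mu\,(y-y')(r-r')=-\sum\nu\,(mz'+m'z)\le0. \tag{9}$$

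*Proof of Lemma 1.* The right side of (3) is a monotone sup-norm contraction. Thus $Z_n(l)$ is continuous and strictly increasing in $l$, and nonincreasing in $q$. By (7), all flows in (3) are negative if $l<\inf q-A$ and positive if $l>\sup q+A$. So $L_n$ exists, lies in $[\inf q-A,\sup q+A]$, and is nondecreasing in $q$.

Put $z_n=Z_n(\ell_n)$. By (4), $z_n=Z_n(\ell_{n^-})^+$, and (CS) holds. Then (3) gives
$$z_n=(1-\delta)\big(U(\ell_n-q_n)-d_n\big)+\delta\,\mathbb E_nz_{n'},$$
so $z$ is the agent's surplus. For uniqueness, apply (9) to two solutions. Each term on its left side is nonnegative, and is positive where the solutions differ. □

The same proof applies to any continuous, strictly increasing function that agrees with $U$ on $[-A,A]$.

*Proof of Proposition 1.* *Step 1: monotonicity.* The operator $\mathscr Q$ is monotone, and (7) gives
$$\min_i\ell^i_n-A\le\mathscr Q(\ell)_n\le\max_i\ell^i_n+A. \tag{10}$$
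So each iterate is bounded and $|q^0|\le2A$. Since $\ell^1\ge\ell^0$ and both operators are monotone, the iterates increase.

If $j\succeq n$, then $\ell^k_j\ge\ell^k_n$. By (7), demand at $j$ at the log price $q^k_n-2A$ is at least $K^2\gamma(s_n)\ge\gamma(s_j)$. Therefore
$$q^k_j\ge q^k_n-2A\qquad(j\succeq n). \tag{11}$$

*Step 2: bounds.* Fix an agent and write $\ell=\ell^{k+1}$ and $x=\ell-q^k$. If $\ell_n=\log\lambda$, then $x_n\le\log K+2A\le3A$. Otherwise, let $j\preceq n$ be the last history at which $\ell$ rose. There $z_j=0$, while all later surpluses are nonnegative, so $r_j\le0$. Then (7) gives $x_j\le A$, and (11) gives $x_n\le3A$.

For the lower bound, let $\mathcal C=\{j\succeq n:\ell_j=\ell_n\}$. The surplus is zero on exit from $\mathcal C$, so $\sum_{j\in\mathcal C}\mu_jr_j=\nu_nz_n\ge0$. Some $j\in\mathcal C$ therefore has $r_j\ge0$, and hence $x_j\ge-A$. By (11), $x_n\ge-3A$. The last bound in (5) follows from (10).

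*Step 3: summability.* Let $y=\exp(\ell^{k+1})$, and let $r$ and $z$ belong to $c^k$. The allocation $F(\ell^{k+1}_j-q^{k+1}_j)$ maximizes $\langle y_ju(c_j)\rangle$ subject to the resource constraint, and $c^k_j$ is at least as large. So $\langle y_jr_j\rangle\ge\langle y_j\tilde r_j\rangle$, where $\tilde r$ belongs to the Slater plan. Applying (8) to $r$ and to $\tilde r-\xi$ gives
$$\nu_n\langle y_nz_n\rangle=\sum_{j\succeq n}\mu_j\langle y_jr_j\rangle\ge\sum_{j\succeq n}\mu_j\langle y_j\tilde r_j\rangle\ge\xi\sum_{j\succeq n}\mu_j\langle y_j\rangle. \tag{12}$$
At $n=0$ the left side equals $\langle\lambda z_0\rangle\le K\Gamma$. By monotone convergence, the limits are finite and
$$\sum\mu\langle y^*\rangle\le K\Gamma/\xi. \tag{13}$$
Surpluses converge by bounded convergence. If $\ell^*$ rises at $n$, so does $\ell^k$ for large $k$. Thus (2), (CS) and (12) pass to the limit, and (12) becomes (6).

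*Step 4: optimality.* For any feasible plan, (8) and the static optimality of $c_n^*$ give
$$\langle\lambda z_0\rangle\le\sum\mu\langle y^*r\rangle\le\sum\mu\langle y^*r^*\rangle=\langle\lambda z^*_0\rangle .$$
By strict concavity, the second inequality is strict unless the plan is $c^*$. □

# B Proofs for Section 4

In this appendix $C$ depends only on $K$ and may change from line to line. Since $0\le z^*\le\Gamma$, (6) implies $\xi\le\Gamma$. Write $\bar y=\langle y^*\rangle$ and $b=2\Gamma/\xi\geq 2$.

*Proof of Proposition 2.* *Step 1: indicators.* Let $\chi^i_n\in\{0,1\}$ satisfy the hypothesis placed on $h$. Define
$$a_n=\langle\chi_ny^*_n\rangle/\bar y_n,\qquad W_n=\langle\chi_ny^*_nz^*_n\rangle .$$
The hypothesis gives $W_0=0$. If an agent has $z^*_{n'}>0$, then $y^*_{n'}=y^*_n$ and $\chi_{n'}\le\chi_n$. Hence $\chi_{n'}y^*_{n'}z^*_{n'}\le\chi_ny^*_nz^*_{n'}$ for every agent. Using $\delta\,\mathbb E_nz^*_{n'}=z^*_n-(1-\delta)r^*_n$ and the definition of $Y$,
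$$\delta\,\mathbb E_nW_{n'}\le W_n+(1-\delta)\Gamma a_n\bar y_n,\qquad \delta\,\mathbb E_nY_{n'}=Y_n-(1-\delta)\bar y_n .$$

Let $J_n=\min\{W_n,\xi Y_n/2\}$ and $\mathcal T=\{n:W_n>\xi Y_n/2\}$. Bound $J_{n'}$ by the term that attains the minimum at $n$. This gives
$$\delta\,\mathbb E_nJ_{n'}-J_n\le(1-\delta)\bar y_n\times\begin{cases}-\xi/2,&n\in\mathcal T,\\ \Gamma a_n,&n\notin\mathcal T.\end{cases}$$
Multiply by $\nu_n$ and sum over histories up to date $t$. The left side telescopes to a nonnegative number, because $J\ge0$ and $J_0=0$. Letting $t\to\infty$,
$$\sum_{\mathcal T}\mu\bar y\le b\sum_{\mathcal T^c}\mu\bar ya .$$
Outside $\mathcal T$, (6) gives $\langle(1-\chi)y^*z^*\rangle\ge\xi\bar y/2$, and so $1-a\ge1/b$. Consequently,
$$\sum\mu\bar ya\le(b+1)\sum_{\mathcal T^c}\mu\bar ya\le b(b+1)\sum\mu\bar y\,a(1-a). \tag{14}$$

*Step 2: general processes.* Suppose first that $h$ is bounded. For each $\theta>0$, apply (14) to $\chi=\mathbf 1\{h^2>\theta\}$. At a given history, let $\mathbb E$ refer to two independent agents $i$ and $j$, drawn with probabilities proportional to $y^*$. Then $\int_0^\infty a\,d\theta=\mathbb E(h^i)^2$, and the Cauchy–Schwarz inequality gives
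$$\int_0^\infty a(1-a)\,d\theta=\tfrac12\mathbb E\big|(h^i)^2-(h^j)^2\big|\le\sqrt{2\operatorname{Var}(h^i)\,\mathbb E(h^i)^2}.$$
Also $\operatorname{Var}(h^i)\le\mathbb E(h^i-g)^2$.

Let $S$ and $S'$ be the sums on the left and right of the proposition. By (13), $S$ is finite. Integrating (14) and using Cauchy–Schwarz again gives $S\le b(b+1)\sqrt{2SS'}$. Thus $S\le8b^4S'$. For unbounded $h$, apply this to $\min\{h,M\}$ and $\min\{g,M\}$, and let $M\to\infty$. □

*Proof of Theorem 1.* Put
$$g^k=q^*-q^k\ge0,\qquad h=\ell^*-\ell^{k+1}\ge0,\qquad E_k=\sum\mu p^*(g^k)^2 .$$
Write $y=\exp(\ell^{k+1})$, $p=\exp(q^k)$ and $c=c^k$. By (5), the ratios $y^{*i}/p^*$ are bounded above and away from zero.

For each agent and history, the first-order conditions and concavity give
$$y\big(u(c)-u(c^*)\big)\ge p(c-c^*),\qquad y^*\big(u(c)-u(c^*)\big)\le p^*(c-c^*)-y^*(c-c^*)^2/\Gamma .$$
Subtract, sum over histories and use (9). For each agent,
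$$\sum\mu y^*(c-c^*)^2\le\Gamma\sum\mu(p^*-p)(c-c^*). \tag{15}$$

Four pointwise bounds are needed.

1. The arguments of $F$ in $c$ and $c^*$ differ by $g^k-h$, so $|h-g^k|\le\Gamma|c-c^*|$.
2. The prices satisfy $0\le p^*-p\le p^*\min\{1,g^k\}$.
3. Since $q^{k+1}$ clears the market at $\ell^{k+1}$, we have $0\le\langle c-c^*\rangle\le\Gamma(g^k-g^{k+1})$.
4. Both $(\ell^{k+1},q^{k+1})$ and $(\ell^*,q^*)$ satisfy (2). By the mean value theorem, $\langle f\,(g^{k+1}-h)\rangle=0$ for some $f^i\in[1/\Gamma,\Gamma]$. So $g^{k+1}\le\Gamma^2\langle h\rangle$.

Where $z^*_n>0$, the process $\ell^*$ does not rise and $\ell^{k+1}$ does not fall. So Proposition 2 applies to $h$. Combine it with the four bounds and the average of (15) across agents:
$$E_{k+1}\le C\sum\mu\langle y^*h^2\rangle\le C\xi^{-4}\sum\mu\langle y^*(h-g^k)^2\rangle\le C\xi^{-4}\sum\mu p^*\min\{1,g^k\}(g^k-g^{k+1}).$$
For $k=0$, (5) and (13) give $E_1\le C\xi^{-5}$. For $k\ge1$, the inequality $g^k(g^k-g^{k+1})\le(g^k)^2-(g^{k+1})^2$ gives $E_{k+1}\le C\xi^{-4}(E_k-E_{k+1})$. Therefore
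$$E_k\le C\xi^{-5}(1+\xi^4/C)^{1-k}.$$
Finally, apply bound 2 and Cauchy–Schwarz to (15). This gives $\sum\mu p^*(c-c^*)^2\le CE_k$ for each agent. Bound 1 then gives $\sum\mu p^*h^2\le CE_k$. □

# C Proofs for Section 5

## C.1 Reduction to a Single Iterate

Let $H=1/(1-\delta)$ and $k^*=\lceil C\log(H/\varepsilon)\rceil$, with $C$ large and depending only on $K$ and $\xi$. Since $\mu_0=1/H$, Theorem 1 shows that the four quantities in Definition 2 are within $\varepsilon/4$ of their values at iterate $k^*$.

At that iterate, $v^i_0$ is the mean of the bounded variable $U_i(\ell^{k^*+1,i}_n-q^{k^*}_n)$ when $n$ is drawn from $\mu$. The planner's value is the corresponding mean with a uniform $i$ and a factor $\lambda^i$. Both can be estimated from $O(\varepsilon^{-2})$ draws, ignoring histories longer than $T=\lceil H\log(C/\varepsilon)\rceil$. It therefore suffices to perform the following task, with $\varepsilon'=\varepsilon/C$.

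**(T)** *Given $i$ and a history $n$ of length at most $T$, estimate $\ell^{k^*+1,i}_n$ and $q^{k^*}_n$ within $\varepsilon'$, each with failure probability at most $\varepsilon'^3$.*

From now on, replace $F_i$ and $U_i$ outside $[-7A,7A]$ by their continuous extensions with slope one. By (5), the iterates still satisfy (2) and (CS). By the uniqueness in Lemma 1, they are still generated by (2)–(4). Write $Z^{k,i}_n$ and $L^{k,i}_n$ for the surplus and cutoff at prices $q^k$, and put
$$G^k_n(x)=\gamma(s_n)-\langle F(\ell^k_n-x)\rangle .$$
Then $q^k_n$ and $L^{k,i}_n$ are the zeros of $G^k_n$ and $Z^{k,i}_n$. Both functions have difference quotients in $[\omega,\Gamma]$, where $\omega=(1-\delta)/\Gamma$. Both zeros lie in $I_k=[-4A(k+1),4A(k+1)]$. For arguments within distance one of $I_k$, these functions and the terms defining them are $O(k+1)$.

## C.2 Fixed Discounting

Consider a family of unknown numbers $X(a)$ with scales $B(a)\ge|X(a)|$. For $\beta<1$, call the family *$\beta$-recursive* if each member is of one of two kinds.

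- An *average* satisfies $X(a)=\mathbb EX(b)$, where $b$ is drawn in $O(1)$ operations and always has $B(b)\le\beta B(a)$.
- A *step* is estimated by a procedure using $O(1)$ operations and at most two calls for members of the family. The second call may depend on the first answer. For every $\varrho>0$, if each call for $X(b)$ has conditional root mean square error at most $\varrho B(b)$, then the output has root mean square error at most $\beta\varrho B(a)$.

**Lemma 2.** *In a $\beta$-recursive family, each $X(a)$ can be estimated with root mean square error at most $\vartheta^jB(a)$ in $O((4M)^j)$ operations, for every integer $j\ge0$. Here $\vartheta=(1+\beta)/2$, and $M$ depends only on $\beta$.*

*Proof.* Set $\hat X_0=0$. For a step, obtain $\hat X_j(a)$ by answering its calls with fresh copies of $\hat X_{j-1}$. The error bound follows by induction, since $\beta\le\vartheta$.

For an average, let $\hat X_j(a)$ be the sum over $l=1,\dots,j-1$ of the mean of $M^{j-l}$ independent copies of $\hat X_l(b)-\hat X_{l-1}(b)$. Each copy uses a single fresh draw of $b$. The expectations telescope to $\mathbb E\hat X_{j-1}(b)$, so the bias is at most $\beta\vartheta^{j-1}B(a)$. For large $M$, the standard deviation is at most
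$$\sum_{l=1}^{j-1}M^{-(j-l)/2}\,2\vartheta^{l-1}B(a)\le\frac{2\vartheta^{j-1}B(a)}{\vartheta\sqrt M-1}\le(\vartheta-\beta)\vartheta^{j-1}B(a).$$
This proves the error bound.

The maximal number $N_j$ of invocations satisfies $N_0=1$ and $N_j\le1+\max\{2N_{j-1},\,2\sum_{1\le l<j}M^{j-l}N_l\}$. Induction gives $N_j\le(4M)^j$. □

*Proof of Theorem 2.* Choose $\kappa>1$ with $\delta\kappa^3<1$. A quantity attached to iterate $k$ and a history $n$ of length $t$ receives the scale $\Lambda^k\kappa^t$ times the coefficient in the table. The argument $x$ ranges over $I_k$.

| Quantity | Obtained from | Coefficient |
|---|---|---|
| $\ell^{k,i}_n$ | $\ell^{k,i}_{n^-}$ and $L^{k-1,i}_n$, by (4) | $b_1$ |
| $\gamma(s_n)-F_i(\ell^{k,i}_n-x)$ | $\ell^{k,i}_n$ | $2\Gamma b_1$ |
| $G^k_n(x)$ | average of the previous row over $i$ | $4\Gamma b_1$ |
| $q^k_n$ | zero of $G^k_n$ | $b_2=8\Gamma b_1/\omega$ |
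| $Z^{k,i}_n(x)$ | $q^k_n$ and $\mathbb E_nZ^{k,i}_{n'}(x)^+$, by (3) | $b_3=2\Gamma b_2/(1-\delta\kappa^3)$ |
| $Z^{k,i}_n(x)^+$ | $Z^{k,i}_n(x)$ | $\kappa b_3$ |
| $\mathbb E_nZ^{k,i}_{n'}(x)^+$ | average of the previous row over $n'$ | $\kappa^3b_3$ |
| $L^{k,i}_n$ | zero of $Z^{k,i}_n$ | $b_4=2b_3/\omega$ |

The values $\ell^0_n$ and $\ell^k_{0^-}$ are known exactly. Choose $\Lambda\ge2$ with $b_4/\Lambda\le b_1(1-1/\kappa)/2$; this condition does not depend on $b_1$. Then take $b_1$ large enough that every scale bounds its quantity.

To estimate the zero of a function $f$, first call for that same zero and project the answer onto $I_k$, obtaining $\hat x$. Then call for $f(\hat x)$ and return $\hat x-\hat f(\hat x)/\Gamma$. The map $x\mapsto x-f(x)/\Gamma$ contracts by the factor $1-\omega/\Gamma$, and the scale of the zero is $2/\omega$ times the scale of $f$. So this is a step with factor $1-\omega/(2\Gamma)$.

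The remaining rows are averages or Lipschitz functions of their inputs. In the order listed, their factors are at most
$$\frac{1+1/\kappa}{2},\qquad\frac12,\qquad\frac12,\qquad\frac{1+\delta\kappa^3}{2},\qquad\frac1\kappa,\qquad\frac1\kappa .$$
The family is therefore $\beta$-recursive, with $\beta$ depending only on $K$ and $\delta$.

For fixed $\delta$, both $k^*$ and $T$ are $O(\log(1/\varepsilon))$. The scales in (T) are thus polynomial in $1/\varepsilon$. Lemma 2 with $j=O(\log(1/\varepsilon))$ gives root mean square error $\varepsilon'^3$ at polynomial cost. Chebyshev's inequality completes (T). □

## C.3 Arbitrary Discounting

The procedures below form sample means, each with a stated tolerance, and every call uses fresh randomness. For the analysis, define the *corrected* version of a procedure. In it, and in all its subcalls, a sample mean that misses its expectation by more than its tolerance is replaced by that expectation. The actual and corrected versions agree unless a replacement occurs. By Hoeffding's inequality, sample sizes proportional to $\log(2/\alpha)$ make the probability of each replacement at most $\alpha$.

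**Lemma 3.** *Suppose that at any history one can draw an independent reward with mean $r_n$ and absolute value at most $R$, where $R\ge1$. Let $Z$ be the bounded solution of $Z_n=(1-\delta)r_n+\delta\,\mathbb E_nZ_{n'}^+$. For $\tau\in(0,1)$, put $V=2HR/\tau$. There is a recursive procedure of depth $O(\log^2V)$ whose corrected version always returns $Z_n$ within $\tau$. Each invocation makes at most $V^{O(1)}\log(2/\alpha)$ operations, reward draws and recursive calls, at histories at most $V^{O(1)}$ periods ahead.*

*Proof.* *Step 1: smoothing.* For a continuation probability $a\in[0,1]$ and for $\eta\ge0$, define
$$D(a)=a\log\frac a\delta+(1-a)\log\frac{1-a}{1-\delta},\qquad \psi_\eta(x)=\max_a\{ax-\eta D(a)\}.$$
Then $\psi_0(x)=x^+$, and $\psi_\eta(x)=\eta\log\big(1-\delta+\delta\exp(x/\eta)\big)$ for $\eta>0$. Let $Z^\eta$ solve the equation for $Z$ with $\psi_\eta$ in place of the positive part. Since $\psi_\eta$ is 1-Lipschitz and vanishes at zero, $|Z^\eta|\le R$.

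Let $\bar h=1+\log H$. I claim that
$$0\le Z^{\eta'}-Z^\eta\le\bar h(\eta-\eta')\qquad(0\le\eta'<\eta). \tag{16}$$
The first inequality holds because $D\ge0$. For the second, put $\Delta=(Z^{\eta'}-Z^\eta)/(\eta-\eta')$ and use the maximizer $a$ for $\eta'$ in both equations. This gives $\Delta_n\le\delta\,\mathbb E_n[a\Delta_{n'}+D(a)]$. Now $D(a)\le\log(1/\delta)+(1-a)\log H$, and $\delta\log(1/\delta)\le1-\delta$. If $\sup\Delta>\bar h$, it follows that $\sup\Delta\le\delta\sup\Delta+1-\delta$. Then $\sup\Delta\le1$, a contradiction.

*Step 2: policy evaluation.* Suppose an estimator $X$ is always within $\eta/2$ of $Z^\eta$. At each history, draw $X$ and set $a=\psi'_\eta(X)$. Along a simulated path from $n$, with reward draws $R_t$, form
$$\sum_{t\ge0}\delta^ta_1\cdots a_t\big[(1-\delta)R_t-\delta\eta D(a_{t+1})\big]. \tag{17}$$
Its expectation solves $\tilde Z_n=(1-\delta)r_n+\delta\,\mathbb E[a\tilde Z_{n'}-\eta D(a)]$, where $\mathbb E$ covers both $n'$ and $X$. Since $\eta D(a)=aX-\psi_\eta(X)$, the loss $\Theta=Z^\eta-\tilde Z$ satisfies
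$$\Theta_n=\delta\,\mathbb E\Big[a\Theta_{n'}+\big\{\psi_\eta(Z^\eta_{n'})-\psi_\eta(X)-a(Z^\eta_{n'}-X)\big\}\Big].$$
We have $0\le\psi_\eta''\le(1-\psi_\eta')/\eta$, and $1-\psi'_\eta$ changes by a factor of at most $\exp(1/2)<2$ over a distance $\eta/2$. By Taylor's theorem, the term in braces lies in $[0,(1-a)\eta/4]$. Hence $0\le\Theta\le\eta/4$.

*Step 3: recursion.* Start with $\eta_0=2R$ and $X_0=0$, and let $\eta_{j+1}=(1-1/(10\bar h))\eta_j$. Define $X_{j+1}$ as a sample mean of (17), formed with $X_j$ and $\eta_j$. Truncate the sum so that the error is at most $\eta_j/20$, and use tolerance $\eta_j/20$. In the corrected version, Step 2 and (16) give, inductively,
$$|X_{j+1}-Z^{\eta_{j+1}}|\le\big(\tfrac14+\tfrac1{10}+\tfrac1{10}\big)\eta_j\le\eta_{j+1}/2 .$$
Stop at the first $j$ with $(\bar h+\tfrac12)\eta_j\le\tau$. Then $j=O(\log^2V)$, and (16) gives $|X_j-Z|\le\tau$. Each bracket in (17) is at most $3R\bar h$ in absolute value, so the path lengths and sample sizes are as stated. □

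*Proof of Theorem 3.* Put $\varepsilon_1=\varepsilon'/(2k^*+2)$ and $\tau=\omega\varepsilon_1/4$.

*Step 1: finding zeros.* Let $f$ be $G^k_n$ or $Z^{k,i}_n$, with zero $x_0$. Suppose that, for some $\sigma\in[0,1-\varepsilon_1]$, we have estimates satisfying
$$f(x-\sigma)-\tau\le\hat f(x)\le f(x+\sigma)+\tau. \tag{18}$$
Scan a grid of mesh $\varepsilon_1/2$ on the unit neighborhood of $I_k$, and return the first point with $\hat f\ge0$. The estimate is negative below $x_0-\sigma-\varepsilon_1/4$ and nonnegative from $x_0+\sigma+\varepsilon_1/4$ on. So the answer is within $\sigma+\varepsilon_1$ of $x_0$.

*Step 2: accuracy of the corrected version.* Suppose $\ell^k$ can be estimated with error at most $\sigma$. Estimate $G^k_n(x)$ by sampling agents and using their estimated costates, with tolerance $\tau$. Monotonicity of $F_i$ gives (18). So $q^k$ is obtained within $\sigma+\varepsilon_1$.

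Suppose next that $q^k$ can be estimated with error at most $\sigma$. Apply Lemma 3 to the random rewards $U_i(x-\hat q^k_n)-d^i_n$. Their means lie between the true rewards at $x-\sigma$ and at $x+\sigma$. Monotonicity of (3) again gives (18). So each cutoff is obtained within $\sigma+\varepsilon_1$. The same is then true of $\ell^{k+1,i}_n$, which is the maximum of $\log\lambda^i$ and the cutoffs along the history $n$.

Since $\ell^0$ is known exactly, the errors in (T) are at most $(2k^*+2)\varepsilon_1=\varepsilon'$.

*Step 3: cost.* Let $\mathsf L=\log(H/\varepsilon)$. In every use of Lemma 3, $\log V=O(\mathsf L)$. Since $k^*=O(\mathsf L)$, the whole recursion has depth $O(\mathsf L^3)$. All histories visited have length $\exp(O(\mathsf L))$. Each invocation therefore makes at most $\exp(O(\mathsf L))\log(2/\alpha)$ operations and calls.

Take $\log(2/\alpha)=C_1\mathsf L^4$. The total number of operations, and hence of sample means, is at most $\exp\big(C\mathsf L^4(1+\log C_1)\big)$, with $C$ independent of $C_1$. For large $C_1$, this number times $\alpha$ is at most $\varepsilon'^3$. So the actual and corrected versions agree with probability at least $1-\varepsilon'^3$, which completes (T). All constants depend only on $K$ and $\xi$. □
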